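# A Short Completeness Proof for Depth-bounded Epistemic Logic

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the depth-bounded epistemic logic **DBEL** of Arthaud and Rinard, an agent can know a formula only if its own depth is at least the modal depth of that formula. We give a short, direct proof that their axioms derive exactly the valid formulas of this announcement-free logic. The proof consists of one model, one induction and one elementary lemma. It needs no auxiliary modal operator, no translation of derivations and no strengthening of the Lindenbaum lemma. It also avoids a step of the original argument that fails as written.

## 1 Introduction

Standard epistemic logics let agents reason about arbitrarily deep nestings of knowledge. Arthaud and Rinard [2] remove this assumption in **DBEL**, which gives each agent a depth in each state and provides atoms that describe these depths. Their main result on **DBEL** is a sound and complete axiomatization [2, Theorem 2.1].

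Their argument goes through a second axiom system, for a language with unbounded operators $K^\infty_a$. They eliminate the bounded operators and some of the depth atoms from this language. They then strengthen the Lindenbaum lemma, using the completeness of **S5**, to obtain maximal consistent sets that name a depth for each agent, and restrict the canonical model to such sets. Finally, they translate derivations between the two systems in both directions.

We prove the same theorem (stated in Section 3, with definitions in Section 2) inside the original system. Two observations replace these stages.

- A maximal consistent set need not name a depth for each agent. If it names none, we assign a number too large for the formula under consideration to mention.
- We take as states the paths through maximal consistent sets. Along a path whose steps are all taken by agents of depth at least $n$, truth agrees with membership up to modal depth $n$. A path with no steps meets this condition for every $n$, which is all that completeness requires.

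The only outside facts used are the ordinary Lindenbaum lemma and the Boolean properties of maximal consistent sets. Section 3 also exhibits an axiom that the translation in [2] turns into an invalid formula. Section 4 shows that the first observation alone handles the language with $K^\infty_a$. The public announcement logics of [2] are not treated here.

**Related work.** The only earlier argument for the theorem that we know of is that of Arthaud and Rinard, which also appears in their extended version [3]. Kaneko and Suzuki [7] bound epistemic depth differently, by restricting the admissible chains of agents. The operator $K_a$ is a form of explicit knowledge in the sense of Fagin and Halpern [5], with awareness determined by depth.

Turning a model into its tree of paths is the classical technique of unravelling [10, 4]. Paths of maximal consistent sets serve as epistemic states in, for example, Naumov and Tao [9] and Liang and Wáng [8]. Ågotnes [1] builds such a tree with alternating agents. Truth lemmas restricted by modal depth are also standard, with the restriction usually set by the distance from the root [4, Section 2.3]. Here it is set by the depths of the agents along the path. Lemma A.1 is the usual existence lemma [4, Section 4.2] with a depth hypothesis added.

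## 2 Depth-bounded epistemic logic

We recall the definitions of [2]. Fix a set $\mathcal A$ of agents and a set $\mathcal P$ of atoms.

**Definition 1.** The language $\mathcal H$ is generated by
$$\varphi ::= p \mid E_a^n \mid P_a^n \mid \neg\varphi \mid \varphi\wedge\varphi \mid K_a\varphi \qquad (p\in\mathcal P,\ a\in\mathcal A,\ n\in\mathbb N).$$
The other connectives are the usual abbreviations. The **modal depth** $d(\varphi)$ is $0$ for $p$, $E_a^n$ and $P_a^n$, and
$$d(\neg\varphi)=d(\varphi),\qquad d(\varphi\wedge\psi)=\max(d(\varphi),d(\psi)),\qquad d(K_a\varphi)=d(\varphi)+1.$$

**Definition 2.** A **model** $M=(\mathcal S,\sim,V,d)$ consists of a set of states $\mathcal S$, an equivalence relation $\sim_a$ on $\mathcal S$ for each agent, a valuation $V:\mathcal S\to2^{\mathcal P}$ and a depth function $d:\mathcal A\times\mathcal S\to\mathbb N$. Negation and conjunction are classical, and
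$$
\begin{aligned}
(M,s)\models p &\iff p\in V(s),\\
(M,s)\models E_a^n &\iff d(a,s)=n,\\
(M,s)\models P_a^n &\iff d(a,s)\ge n,\\
(M,s)\models K_a\varphi &\iff d(a,s)\ge d(\varphi)\ \text{ and }\ (M,t)\models\varphi\text{ for all }t\sim_a s.
\end{aligned}
$$
A formula is **valid** if it holds in every state of every model.

An agent's depth may vary within one of its equivalence classes, so agents need not know their own depths.

| Name | Axiom or rule |
|---:|:---|
| Tautologies | all instances of propositional tautologies |
| Deduction | $(K_a\varphi\wedge K_a(\varphi\to\psi))\to K_a\psi$ |
| Truth | $K_a\varphi\to\varphi$ |
| Positive introspection | $(K_a\varphi\wedge P_a^{d(\varphi)+1})\to K_a(P_a^{d(\varphi)}\to K_a\varphi)$ |
| Negative introspection | $(\neg K_a\varphi\wedge P_a^{d(\varphi)+1})\to K_a\neg K_a\varphi$ |
| Depth monotonicity | $P_a^n\to P_a^{n-1}$ for $n\ge1$ |
| Exact depths | $P_a^n\leftrightarrow\neg(E_a^0\vee\dots\vee E_a^{n-1})$ |
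| Unique depth | $\neg(E_a^m\wedge E_a^n)$ for $m\ne n$ |
| Depth deduction | $K_a\varphi\to P_a^{d(\varphi)}$ |
| *Modus ponens* | from $\varphi$ and $\varphi\to\psi$, infer $\psi$ |
| Necessitation | from $\varphi$, infer $P_a^{d(\varphi)}\to K_a\varphi$ |

*Table 1: The axiomatization of [2]. The empty disjunction is false, so exact depths for $n=0$ amounts to $P_a^0$.*

Write $\vdash\varphi$ if $\varphi$ is derivable in Table 1. A set of formulas is **consistent** if no finite conjunction of its members has a derivable negation. By the Lindenbaum lemma, every consistent set extends to a **maximal consistent set** (MCS). An MCS contains all derivable formulas and is closed under *modus ponens*. It contains $\neg\psi$ exactly when it omits $\psi$, and it contains $\psi\wedge\chi$ exactly when it contains both conjuncts. These facts rely only on propositional reasoning [6, Section 3.1].

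## 3 Soundness and completeness

**Theorem 3.1.** *A formula $\varphi\in\mathcal H$ is derivable in Table 1 if and only if it is valid.*

*Proof.* **Soundness.** Tautologies, *modus ponens*, truth and the four depth axioms are immediate from Definition 2. For deduction, the premises make $\psi$ true throughout the current $\sim_a$-class and give $a$ depth at least $d(\varphi\to\psi)\ge d(\psi)$. Necessitation preserves validity because a valid formula holds throughout every class.

The premise of positive introspection makes $\varphi$ true throughout the class, so $P_a^{d(\varphi)}\to K_a\varphi$ holds throughout the class. The premise of negative introspection makes $\varphi$ false somewhere in the class, so $\neg K_a\varphi$ holds throughout the class. In both cases the formula to be known has modal depth $d(\varphi)+1$, and the premise gives $a$ at least that depth.

**Completeness.** Suppose $\nvdash\varphi$. Fix an integer $N$ greater than $d(\varphi)$ and than the superscript of every depth atom in $\varphi$. We build a model in which $\varphi$ fails.

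*The model.* For MCSs $\Gamma$ and $\Delta$, write $\Gamma R_a\Delta$ if $\{\theta : K_a\theta\in\Gamma\}\subseteq\Delta$. The truth axiom makes $R_a$ reflexive. The states of $M$ are the paths
$$s=(\Gamma_0,a_1,\Gamma_1,\dots,a_k,\Gamma_k),\qquad k\ge0,$$
in which each $\Gamma_i$ is an MCS, $\Gamma_{i-1}R_{a_i}\Gamma_i$, and consecutive agents are distinct. The **label** of $s$ is $\ell(s)=\Gamma_k$.

If the last step of $s$ is taken by $a$, let $s^a$ be $s$ with that step removed. Otherwise let $s^a=s$. Define the equivalence relation $s\sim_a t\iff s^a=t^a$. The path $u=s^a$ does not end in a step by $a$, so the class of $s$ consists of $u$ and all its extensions $(u,a,\Delta)$ with $\ell(u)R_a\Delta$. Since $R_a$ is reflexive,
$$\{\ell(t):t\sim_a s\}=\{\Delta:\ell(s^a)\,R_a\,\Delta\}.\tag{1}$$

Set $V(s)=\ell(s)\cap\mathcal P$ and
$$d(a,s)=\begin{cases}m&\text{if }E_a^m\in\ell(s),\\ N&\text{if there is no such }m.\end{cases}\tag{2}$$
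This is well defined by unique depth. For every $n<N$,
$$d(a,s)=n\iff E_a^n\in\ell(s),\qquad\quad d(a,s)\ge n\iff P_a^n\in\ell(s).\tag{3}$$
The first equivalence holds by (2). The second follows from the first by exact depths.

*The induction.* Call $s$ **$n$-safe** if $P_{a_i}^n\in\Gamma_{i-1}$ for all $1\le i\le k$. By depth monotonicity, an $n$-safe state is $m$-safe for all $m\le n$. We show by induction on the subformulas $\psi$ of $\varphi$ that
$$(M,s)\models\psi\iff\psi\in\ell(s)\qquad\text{for every }d(\psi)\text{-safe state }s.\tag{4}$$
Atoms are covered by the definition of $V$ and by (3). Negations and conjunctions follow from the induction hypothesis and the properties of an MCS.

Let $\psi=K_a\chi$ and $n=d(\chi)$, so that $n<N$ and $s$ is $(n+1)$-safe. If $P_a^n\notin\ell(s)$, then both sides of (4) are false, the left by (3) and the right by depth deduction. So assume $P_a^n\in\ell(s)$ and put $u=s^a$. We claim that
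$$P_a^n\in\ell(u)\qquad\text{and}\qquad K_a\chi\in\ell(s)\iff K_a\chi\in\ell(u).\tag{5}$$
This is trivial if $u=s$. Otherwise $\ell(u)R_a\ell(s)$, and safety gives $P_a^{n+1}\in\ell(u)$, hence $P_a^n\in\ell(u)$. There are then two cases.

- If $K_a\chi\in\ell(u)$, positive introspection puts $P_a^n\to K_a\chi$ in $\ell(s)$, so $K_a\chi\in\ell(s)$.
- If $K_a\chi\notin\ell(u)$, negative introspection puts $\neg K_a\chi$ in $\ell(s)$.

This proves (5).

The path $u$ is $n$-safe because it is an initial segment of $s$. Since $P_a^n\in\ell(u)$, its extensions $(u,a,\Delta)$ are $n$-safe too. The induction hypothesis for $\chi$ therefore applies to every $t\sim_a s$. Moreover, since $P_a^n\in\ell(u)$, Lemma A.1 in Appendix A says that $\ell(u)$ contains $K_a\chi$ exactly when all its $R_a$-successors contain $\chi$. Hence
$$
\begin{aligned}
K_a\chi\in\ell(s)
&\iff K_a\chi\in\ell(u)&&\text{by (5)}\\
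&\iff \chi\in\ell(t)\text{ for all }t\sim_a s&&\text{by Lemma A.1 and (1)}\\
&\iff (M,t)\models\chi\text{ for all }t\sim_a s&&\text{by induction}\\
&\iff (M,s)\models K_a\chi&&\text{as }d(a,s)\ge n\text{ by (3).}
\end{aligned}
$$
This establishes (4).

Since $\nvdash\varphi$, some MCS $\Gamma$ contains $\neg\varphi$. The path $(\Gamma)$ has no steps, so it is $d(\varphi)$-safe. By (4), $\varphi$ is false there. ∎

**Discussion.** The argument in [2] converts a derivation that uses $K_a^\infty$ into one in Table 1 by replacing each $K_a^\infty\psi$ with $P_a^{d(\psi)}\to K_a\psi$. This requires the image of every axiom to be derivable. However, the instance $K_a^\infty K_ap\to K_ap$ of the truth axiom for $K_a^\infty$ becomes
$$(P_a^1\to K_aK_ap)\to K_ap.$$
This formula is false in a one-state model where $a$ has depth $0$ and $p$ is false, so it is not derivable. Theorem 3.1 shows that the statement in [2] is nevertheless correct.

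We use paths because $R_a$ itself is not symmetric. Take a model with two states that $a$ cannot distinguish, with all depths $0$ and with $p$ true in exactly one state. Let $\Gamma$ be the set of formulas true in the $\neg p$-state. Let $\Delta$ be the set of formulas true in the model consisting of the $p$-state alone. If $K_a\theta\in\Gamma$, then $\theta$ has modal depth $0$ and holds in the $p$-state, so $\Gamma R_a\Delta$. But $K_ap\in\Delta$ and $p\notin\Gamma$, so $\Delta R_a\Gamma$ fails.

## 4 Unbounded knowledge

Theorem 3.1 does not depend on the auxiliary system of [2], but definition (2) also shortens the completeness proof for that system [2, Theorem A.1].

The language $\mathcal H^\infty$ adds formulas $K_a^\infty\psi$ of modal depth $d(\psi)+1$. Such a formula is true in $s$ when $\psi$ holds in every $t\sim_a s$. The auxiliary system consists of:

- tautologies and *modus ponens*;
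- the **S5** axioms and the usual necessitation rule for each $K_a^\infty$;
- depth monotonicity, exact depths and unique depth;
- the bounded knowledge axiom $K_a\psi\leftrightarrow(P_a^{d(\psi)}\wedge K_a^\infty\psi)$.

**Proposition 4.1.** *A formula of $\mathcal H^\infty$ is derivable in the auxiliary system if and only if it is valid.*

*Proof.* Soundness is immediate from the semantics. Given an underivable $\varphi$, choose $N$ as before. Take as states all MCSs of the auxiliary system, each being its own label. Define $V$ and $d$ as before, so that (3) holds. Let $\Gamma\sim_a\Delta$ if $\{\theta:K_a^\infty\theta\in\Gamma\}\subseteq\Delta$. By the standard canonical model argument for **S5** [6, Section 3.1], this is an equivalence relation, and $K_a^\infty\chi\in\Gamma$ exactly when $\chi\in\Delta$ for all $\Delta\sim_a\Gamma$.

For $d(\chi)<N$, bounded knowledge and (3) then show that $K_a\chi\in\Gamma$ exactly when $d(a,\Gamma)\ge d(\chi)$ and $\chi\in\Delta$ for all $\Delta\sim_a\Gamma$. By induction, truth and membership agree on all subformulas of $\varphi$. So $\varphi$ fails in any MCS containing $\neg\varphi$. ∎

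**Conclusion.** Completeness of **DBEL** follows from a single induction over a model of paths. A default depth replaces the strengthened Lindenbaum lemma, and restricting the truth lemma to safe paths replaces the detour through unbounded knowledge.

## A Existence lemma with bounded depth

**Lemma A.1.** *Let $\Gamma$ be an MCS for Table 1 with $P_a^{d(\chi)}\in\Gamma$. Then $K_a\chi\in\Gamma$ if and only if $\chi\in\Delta$ for every MCS $\Delta$ with $\Gamma R_a\Delta$.*

*Proof.* The forward direction is the definition of $R_a$. Conversely, suppose every such $\Delta$ contains $\chi$. By the Lindenbaum lemma, $\{\theta:K_a\theta\in\Gamma\}\cup\{\neg\chi\}$ is inconsistent. So there are $\theta_1,\dots,\theta_m$, with $m\ge0$ and each $K_a\theta_i\in\Gamma$, such that
$$\eta=\theta_1\to(\theta_2\to\cdots(\theta_m\to\chi)\cdots)$$
is derivable. Now $d(\eta)$ equals $d(\chi)$ or some $d(\theta_i)$. Thus $P_a^{d(\eta)}\in\Gamma$, by hypothesis in the first case and by depth deduction in the second. Necessitation gives $K_a\eta\in\Gamma$, and $m$ applications of the deduction axiom give $K_a\chi\in\Gamma$. ∎
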